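# Neural Tangent Kernel at Initialization: Constant Width Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a randomly initialized feedforward network can be while the minimum eigenvalue of its neural tangent kernel (NTK) stays bounded away from zero. Existing guarantees for deep networks with Gaussian weights need the width to grow polynomially in the number $n$ of training samples. We show that a constant width suffices for bounded, odd, sigmoidal activations such as tanh, whenever the initialization variance is above its critical value. The inputs can be any $n$ vectors on a sphere whose pairwise angles have squared sine at least $\Delta>0$. At any depth $L\ge C(n\log^4 n+\log(1/\Delta))$, the minimum eigenvalue is at least $e^{cL}$ with high probability. For polynomially separated inputs of fixed dimension, the number of parameters needed is optimal up to logarithmic factors. In the same setting, except with an additional probability exponentially small in the width, all labels up to a constant times the square root of the width can be fitted exactly within distance $e^{-cL}$ of initialization. The variance condition is sharp: at or below the critical value and in fixed input dimension, the NTK condition forces polynomial width at every depth. The proof replaces concentration across neurons by a localization phenomenon across layers.

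## 1 INTRODUCTION

Much of the theory of optimization and memorization in deep learning starts from the *NTK condition*: at initialization, the minimum eigenvalue of the neural tangent kernel (Jacot et al., 2018) is bounded below by a positive constant (Du et al., 2019; Liu et al., 2022). A basic problem is to determine how wide a network must be for this condition to hold on $n$ samples.

For deep networks with smooth activations, Du et al. (2019) need width at least quadratic in $n$. Banerjee et al. (2023) reduce this to $\widetilde\Omega(n)$ without distributional assumptions. Bombari et al. (2022) reach $\widetilde\Omega(\sqrt n)$ for random high-dimensional data. Each of these arguments takes the whole rank of the kernel from a single layer. An inner layer of width $m$ has $m^2$ parameters, so such arguments stop at $\sqrt n$. A deep network, however, can have many more than $n$ parameters at any width. This raises the question: does the width have to grow with $n$ at all?

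Our main result, Theorem 4.1, is that it does not. Take a bounded, odd, sigmoidal activation and i.i.d. Gaussian weights with variance above the critical value. Then every width above a constant satisfies the NTK condition with high probability, once the depth is of order $n\log^4 n+\log(1/\Delta)$. Here $\Delta$ measures how far the normalized inputs are from being pairwise collinear, and nothing else is assumed about them. In the same setting, Theorem 5.1 shows that for labels in a bounded range, global minima of the training loss lie exponentially close to initialization. Its failure probability has an extra term that is exponentially small in the width. Both results concern the network at and near initialization. We do not prove that gradient descent finds these minima.

At constant width the kernel does not concentrate, each layer contributes bounded rank, and the contributions of different layers are dependent. We therefore build the rank one direction at a time. A linear dependence among the gradients requires the contributions of the samples to cancel at every layer. We show that the logarithms of their sizes behave like random walks with a common drift and different fluctuations. Within polylogarithmically many layers, one sample outweighs all the others together, and cancellation becomes impossible.

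The initialization variance decides whether constant width is possible. At or below the critical value, and in fixed input dimension, the NTK condition requires width $\widetilde\Omega(n^{1/3})$ at every depth (Proposition 6.1).

Section 2 reviews related work and Section 3 fixes the setting. Section 4 proves the NTK bound, Section 5 treats interpolation, and Section 6 treats the variance. Section 7 concludes. The lemmas are proved in Appendix A.

## 2 RELATED WORK

The closest work is that of Banerjee et al. (2023), whose model we use. At constant depth and width $\widetilde\Omega(n)$, they bound the minimum eigenvalue by a multiple of $\lambda_1$, the minimum eigenvalue of the expected first-layer Gram matrix. Their class of activations is larger than ours. We borrow their use of Hermite expansions at varying variance. Tsipory et al. (2026) sharpen their failure probability, again at linear width. For deep ReLU networks, Nguyen et al. (2021) and Karhadkar et al. (2024) require one layer of at least linear width. Montanari and Zhong (2022) and Bombari et al. (2022) need only $\widetilde\Omega(n)$ parameters, for random data in high dimension.

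Lee et al. (2022) analyze the NTK of narrow networks whose width does not depend on $n$. They use a specially designed initialization and take the depth to infinity. Narrow networks are also known to memorize with constructed weights (Vardi et al., 2022) and through controllability of neural ODEs (Cuchiero et al., 2020). Our results concern ordinary Gaussian weights at nearly optimal depth.

Variances above the critical value form the chaotic phase of Poole et al. (2016). At infinite width, depth improves the conditioning of the NTK in this phase (Xiao et al., 2020; Agarwal et al., 2021). For ReLU networks with depth comparable to width, the NTK is known not to concentrate (Hanin and Nica, 2020; Seleznova and Kutyniok, 2022).

Two ideas in our proofs come from other fields. Drift conditions for the motion of two points, and their use for equidistribution, come from stochastic flows (Baxendale and Stroock, 1988; Dolgopyat et al., 2004). Deducing localization from the growth of a log-partition function is familiar for directed polymers (Carmona and Hu, 2002; Comets et al., 2003) and in stochastic portfolio theory (Fernholz, 1999). We are not aware of an earlier use of this argument for the NTK.

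## 3 PROBLEM SETUP: NARROW NETWORKS WITH SMOOTH ACTIVATIONS

Let $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$. The network has $L$ hidden layers of width $m$. With $m_0=d$ and $m_l=m$ for $l\ge1$,

$$
h_0^i=x_i,\qquad z_l^i=\frac{W_lh_{l-1}^i}{\sqrt{m_{l-1}}},\qquad h_l^i=\phi(z_l^i),\qquad f(\theta;x_i)=\frac{v^\top h_L^i}{\sqrt m}. \tag{1}
$$

The parameter vector is $\theta=(W_1,\dots,W_L,v)$. At the initialization $\theta_0$, all entries are independent. Those of $W_l$ are $\mathcal N(0,\nu^2)$ and those of $v$ are $\mathcal N(0,1)$. The NTK at initialization is

$$K_{ij}=\langle\nabla_\theta f(\theta_0;x_i),\nabla_\theta f(\theta_0;x_j)\rangle .$$

**Assumption 1 (Activation function).** *The function $\phi$ is bounded, odd and $C^2$. It satisfies $\phi'(0)=1$, $0<\phi'\le1$ and $|\phi''|\le\beta_\phi\phi'$ for some constant $\beta_\phi$.*

Examples are $\tanh x$, $\arctan x$ and $x/\sqrt{1+x^2}$. The assumption implies $\phi'(x)\ge e^{-\beta_\phi|x|}$. The critical variance is $\nu^2=1$.

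**Assumption 2 (Input data).** *We have $\|x_i\|^2=d$ for all $i$, and $1-\langle x_i,x_j\rangle^2/d^2\ge\Delta>0$ for all $i\ne j$.*

Some separation is needed, since $K$ is singular if $x_i=\pm x_j$.

**Notation.** Norms are Euclidean or spectral unless marked otherwise. Positive constants $c,C$ depend only on $\phi,\nu,m$. Constants $c_*,C_*$ depend only on $\phi,\nu$. Both kinds may change from line to line. We set $B=1+\sup|\phi|$ and $\mathcal H=[-B,B]^m\setminus\{0\}$. The $\sigma$-field generated by $W_1,\dots,W_l$ is $\mathcal F_l$.

For $l\ge2$, the Jacobian of layer $l$ at sample $i$ is

$$Q_l^i=\operatorname{diag}(\phi'(z_l^i))\,W_l/\sqrt m .$$

It is almost surely invertible. Put $\Gamma_l=C(1+\|W_l\|+\log^+\|W_l^{-1}\|)$ with $C\ge1$ large. For every input to the layer in $\mathcal H$,

$$\max\{\|W_l\|,\ \|Q_l^i\|,\ \|(Q_l^i)^{-1}\|\}\le e^{\Gamma_l}. \tag{2}$$

The $\Gamma_l$ are i.i.d. They have a finite exponential moment, because $\mathbb P(\|W_l^{-1}\|>t)\le C/t$ (Edelman, 1988).

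## 4 NEURAL TANGENT KERNEL AT INITIALIZATION

**Theorem 4.1 (Constant width suffices for the NTK condition).** *Consider Assumptions 1 and 2, and let $\nu>1$. There is $m_*$, depending only on $\phi$ and $\nu$, such that for every $m\ge m_*$ the following holds. If*

$$L\ge C\big(n\log^4n+\log(1/\Delta)\big), \tag{3}$$

*then with probability at least $1-1/n$,*

$$\lambda_{\min}(K)\ge e^{cL}.$$

*The constants $c,C$ depend on $\phi,\nu,m$, and not on $n$, $d$, $L$ or the data.*

**Remark 4.1 (Optimality of the depth).** If $K$ is nonsingular, the network has at least $n$ parameters, so $n\le md+Lm^2$. At constant width and $d\le n/(2m)$, depth $\Omega(n)$ is therefore necessary. In this range, (3) is optimal up to the factor $\log^4 n$ whenever $\Delta\ge e^{-n}$.

**Remark 4.2 (Dependence on the data).** No eigenvalue such as $\lambda_1$ appears in the bound. The theorem applies, for instance, to $n$ points on a circle at exponentially small distances from each other.

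**Remark 4.3 (Scope).** The theorem bounds the minimum eigenvalue. It does not assert that $K$ is well conditioned. The dependence of the constants on $m$ is not explicit, because Lemma 4.3 uses compactness.

We prove Theorem 4.1 by splitting the network at a layer $T$. The first $T$ layers supply the rank, and the remaining layers amplify it. Let $H_l=(h_l^1,\dots,h_l^n)\in\mathbb R^{nm}$, and define

$$J_l=\frac{\partial H_l}{\partial(W_2,\dots,W_l)},\qquad G_l=J_lJ_l^\top\in\mathbb R^{nm\times nm},\qquad G_1=0 .$$

**Lemma 4.1 (Growth of backpropagated gradients).** *In the setting of Theorem 4.1, let $T\ge1$ and $L\ge\max\{2T,\,C\log(2/\Delta)\}$. Then $b^i=\partial f(\theta_0;x_i)/\partial h_T^i$ satisfies $\|b^i\|^2\ge e^{cL}$ with probability at least $1-Ce^{-cL}$.*

*Proof of Theorem 4.1.* Take $T$ from Theorem 4.2 below. For $a\in\mathbb R^n$, keep only the derivatives with respect to $W_2,\dots,W_T$. The chain rule gives

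$$a^\top Ka\ \ge\ \big\|J_T^\top(a_1b^1,\dots,a_nb^n)\big\|^2\ \ge\ \lambda_{\min}(G_T)\,\min_i\|b^i\|^2\,\|a\|^2 .$$

By Theorem 4.2 and Lemma 4.1, $\lambda_{\min}(K)\ge e^{cL-CT}$, except with probability $1/(2n)+Cne^{-cL}$. If the constant in (3) is large, the bound is at least $e^{cL/2}$ and the failure probability is at most $1/n$. □

The main step is the following result. It says that the weights can move all $nm$ hidden coordinates independently.

**Theorem 4.2 (Bound on the Jacobian of the hidden representations).** *Consider Assumptions 1 and 2, with $\nu>1$ and $m\ge m_*$. There is a deterministic $T$ with $n\le T\le C(n\log^4n+\log(1/\Delta))$ such that, if $L\geq T$, then with probability at least $1-1/(2n)$,*

$$\lambda_{\min}(G_T)\ge e^{-CT}.$$

*Proof of Theorem 4.2.* The proof has three parts:

1. the hidden representations stay away from the origin and from each other;
2. any covector transported through the layers soon localizes on a single sample;
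3. each localization adds one direction to the range of $G_l$, at a controlled cost.

**1. Repulsion.** For nonzero $h,\tilde h\in\mathbb R^k$, let $s(h,\tilde h)$ be the squared sine of their angle. Define

$$r(h)=\frac{\|h\|^2}{kB^2},\qquad U(h,\tilde h)=s(h,\tilde h)\,r(\tilde h)^\gamma,\qquad V(h)=r(h)^{-\gamma p},\qquad p=\frac1{32}.$$

The exponent $\gamma$ is supplied by the next lemma.

**Lemma 4.2 (Repulsion).** *There are $\gamma,\varrho,u_0\in(0,1)$, $\kappa>0$ and $m_*\ge2$, depending only on $\phi$ and $\nu>1$, with the following property. Let $m\ge m_*$, and let $h,\tilde h\in\mathbb R^k$ be linearly independent with $r(\tilde h)\le1$. Let $h',\tilde h'$ be their images under one random layer of width $m$. Then $U=U(h,\tilde h)$ and $U'=U(h',\tilde h')$ satisfy*

$$\mathbb P\big(U'<\min\{(1+\kappa)U,\,u_0\}\big)\le C_*e^{-c_*m}, \tag{4}$$

$$\mathbb E\,(U')^{-p}\le\varrho\,U^{-p}+u_0^{-p}. \tag{5}$$

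We have $V(\tilde h)\le U(h,\tilde h)^{-p}$, with equality when $h\perp\tilde h$. So (5) also gives

$$\mathbb E\,V(\tilde h')\le\varrho V(\tilde h)+u_0^{-p}. \tag{6}$$

The inputs satisfy $U(x_j,x_i)\ge\Delta/B^2$. Iterating (5) yields

$$\mathbb E\,V(h_l^i)\le\mathbb E\,U(h_l^j,h_l^i)^{-p}\le C\qquad\text{for } i\neq j,\ \ l\ge l_0:=\lceil C\log(2/\Delta)\rceil. \tag{7}$$

Put $\Lambda=\Lambda_0+2\log n$. The constant $\Lambda_0$ is large and is chosen at the end of the proof. The constants introduced before then do not depend on it. Call layer $l$ *regular* if $U(h_l^j,h_l^i)^{-p}\le e^{4\Lambda}$ for all $i\ne j$. At a regular layer, $r(h_l^i)\ge e^{-C\Lambda}$ for every $i$.

**2. Localization.** A covector $\eta^i\in\mathbb R^m$ attached to sample $i$ is transported forward by

$$\eta_{l+1}^i=(Q_{l+1}^i)^{-\top}\eta_l^i. \tag{8}$$

Unlike backpropagation, this recursion is adapted to $(\mathcal F_l)$. For $\eta_l^i\ne0$, let $S_l^i$ be the pair formed by $h_l^i$ and the line spanned by $\eta_l^i$. This is a Markov chain on $\mathcal H\times\mathbb{RP}^{m-1}$, with the same transition kernel for every sample. Write $V_2(h,\tilde h)=U(h,\tilde h)^{-p}+U(\tilde h,h)^{-p}$.

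**Lemma 4.3 (Common drift, different fluctuations).** *There are a constant $\chi$ and a function $u$, with $|u(S)|\le\bar u(h):=C(1+\log V(h))$, such that*

$$M_l^i=\log\|\eta_l^i\|-\chi l+u(S_l^i)$$

*has martingale increments. Moreover, for each $R$ there is $c_R>0$ such that, whenever $V_2(h_l^i,h_l^j)\le R$,*

$$\mathbb E\Big[\big((M_{l+1}^i-M_l^i)-(M_{l+1}^j-M_l^j)\big)^2\,\Big|\,\mathcal F_l\Big]\ge c_R .$$

This lemma involves only two samples at a time. That is enough to control all $n$ of them.

**Lemma 4.4 (Localization).** *There is an integer $\ell$ with $\Lambda\le\ell\le C\Lambda^4$ such that the following holds. Suppose layer $l\ge1$ is regular. Let $\eta_l=(\eta_l^1,\dots,\eta_l^n)\neq0$ be $\mathcal F_l$-measurable and transported by (8). Then with conditional probability at least $1/2$, some $l'\in[l,l+\ell)$ satisfies*

$$\Big\|\sum_{i=1}^n\eta_{l'}^i(h_{l'}^i)^\top\Big\|_F\ge e^{-C\Lambda}\|\eta_{l'}\|. \tag{9}$$

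**3. Growing the rank.** Let $\mathbf Q_l$ be block diagonal with blocks $Q_l^1,\dots,Q_l^n$. Put $\mathbf Q_{l\to l'}=\mathbf Q_{l'}\cdots\mathbf Q_{l+1}$, with $\mathbf Q_{l\to l}=I$. Define $Z_l:\mathbb R^{m\times m}\to\mathbb R^{nm}$ by $Z_lA=(Ah_l^i)_{i\le n}$. With the Frobenius inner product on matrices,

$$Z_l^\top\eta=\sum_i\eta^i(h_l^i)^\top,\qquad\|Z_l\|\le B\sqrt{nm}.$$

Perturbing $W_{l+1}$ in the direction $W_{l+1}A$ moves $H_{l+1}$ in the direction $\mathbf Q_{l+1}Z_lA$. Hence

$$G_{l+1}\succeq\mathbf Q_{l+1}\big(G_l+\|W_{l+1}\|^{-2}Z_lZ_l^\top\big)\mathbf Q_{l+1}^\top. \tag{10}$$

Consider the block of layers $l+1,\dots,l+\ell$, and put $\Gamma=\Gamma_{l+1}+\dots+\Gamma_{l+\ell}\ge\Lambda$. Write $\lambda_{(k)}$ for the $k$-th largest eigenvalue, with $\lambda_{(0)}=\infty$. Suppose $\lambda_{(k)}(G_l)\ge\varepsilon$, where $\varepsilon\le1$. By (2) and (10), we always have

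$$\lambda_{(k)}(G_{l+\ell})\ge e^{-2\Gamma}\varepsilon. \tag{11}$$

Suppose also that $k<nm$ and that layer $l$ is regular. Let $\Pi$ project onto the span of $k$ leading eigenvectors of $G_l$. Choose an $\mathcal F_l$-measurable unit vector $\xi$ with $\Pi\xi=0$, and set $\eta_l=\xi$. Call the block *successful* if (9) holds for some $l'\in[l,l+\ell)$. By Lemma 4.4, this has conditional probability at least $1/2$.

In a successful block, set

$$A=\frac{Z_{l'}^\top\eta_{l'}}{\|Z_{l'}^\top\eta_{l'}\|_F},\qquad \zeta=e^{-\Gamma}\,\mathbf Q_{l\to l'}^{-1}Z_{l'}A .$$

By (2) and (9), $\|\zeta\|\le B\sqrt{nm}$ and $\langle\xi,\zeta\rangle\ge e^{-2\Gamma-C\Lambda}$. Iterating (10) gives

$$G_{l+\ell}\succeq\mathbf Q_{l\to l+\ell}\,(\varepsilon\Pi+\zeta\zeta^\top)\,\mathbf Q_{l\to l+\ell}^\top .$$

Consider vectors of the form $w=\Pi w+t\xi$, which make up a space of dimension $k+1$. They satisfy $|t|\langle\xi,\zeta\rangle\le|\langle w,\zeta\rangle|+\|\Pi w\|\|\zeta\|$, and therefore

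$$\|w\|^2\le\frac{1+2\|\zeta\|^2}{\langle\xi,\zeta\rangle^2}\big(\|\Pi w\|^2+\langle w,\zeta\rangle^2\big).$$

The Courant–Fischer theorem and $\Gamma\ge\Lambda\ge\log n$ now give

$$\lambda_{(k+1)}(G_{l+\ell})\ge e^{-C\Gamma}\varepsilon. \tag{12}$$

Start at layer $l_0$ with $k=0$ and $\varepsilon=1$. Run $n_b=\lceil4nm+16\Lambda\rceil$ consecutive blocks, increasing $k$ after each success, and let $T=l_0+n_b\ell$. Let $\mathcal E$ be the event that the following three statements hold.

- All block endpoints, including $T$, are regular. By (7), this fails with probability at most $C(n_b+1)n^2e^{-4\Lambda}\le Ce^{-\Lambda}$.
- At least $nm$ blocks are successful, or start at an irregular layer, or start with $k=nm$. The number of such blocks stochastically dominates a $\mathrm{Binomial}(n_b,1/2)$ variable. So this fails with probability at most $e^{-n_b/8}\le e^{-\Lambda}$.
- We have $\sum_{l=2}^T\Gamma_l\le CT$. By a Chernoff bound, this fails with probability at most $e^{-T}\le e^{-\Lambda}$.

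On $\mathcal E$ the counter $k$ reaches $nm$, so (11) and (12) give $\lambda_{\min}(G_T)\ge e^{-CT}$. For $\Lambda_0$ large, $\mathbb P(\mathcal E)\ge1-1/(2n)$. Finally, $n\le T\le l_0+C(n+\Lambda)\Lambda^4$, which is of the stated order. □

## 5 GLOBAL MINIMA NEAR INITIALIZATION

In a wide network, the NTK condition yields interpolating weights because the model is nearly linear on a large ball. We have no such property at constant width. The conclusion nevertheless holds.

**Theorem 5.1 (Interpolation exponentially close to initialization).** *Consider the setting of Theorem 4.1, with the constant in (3) large enough. With probability at least $1-1/n-C_*e^{-c_*m}$, the following holds. For every $y\in\mathbb R^n$ with $\|y\|_\infty\le c_*\sqrt m$, there is $\theta$ with*

$$f(\theta;x_i)=y_i\ \text{ for all } i,\qquad\|\theta-\theta_0\|\le e^{-cL}.$$

**Remark 5.1.** The constants $c_*,C_*$ do not depend on $m$. So a constant width handles all labels in $[-1,1]$ with probability at least $0.99-1/n$. Since $|f|\le B\|v\|$, the order $\sqrt m$ of the label range is optimal, and at fixed width the failure probability cannot tend to zero.

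*Proof.* Let $T$ and $\mathcal E\in\mathcal F_T$ be as in the proof of Theorem 4.2. Condition on $\mathcal F_T$ and assume $\mathcal E$. Let $F$ map a representation at layer $T$ to the output, using the initial weights. We show that $F$ takes every admissible label on a tiny segment at each $h_T^i$. We then use Theorem 4.2 to move all samples along their segments at once.

**1. Mixing of pairs.** A linearly independent pair in $\mathcal H^2$ evolves through the layers as a Markov chain. By (5), $V_2$ satisfies a drift condition. On each set $\{V_2\le R\}$, the next pair of pre-activations is Gaussian with covariance bounded above and below. Its density is thus bounded below on the unit ball. By Harris' theorem (Fact A.1), the law after $k$ steps is within $Ce^{-ck}V_2$ of an invariant law $\pi_2$ in total variation.

By (5), $\int U^{-p}d\pi_2\le u_0^{-p}/(1-\varrho)$. Applying (4) along $m$ stationary steps gives

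$$\pi_2(U<u_0)\le\pi_2\big(U<u_0(1+\kappa)^{-m}\big)+C_*me^{-c_*m}\le C_*e^{-a_*m},$$

where $a_*>0$ depends only on $\phi,\nu$.

**2. Covering the labels.** Let $N_0=\lceil e^{a_*m/4}\rceil$, $N=200n^2N_0^2$ and $\varepsilon=e^{-aL}$, with $a>0$ a small constant. Choose unit vectors $t^i\perp h_T^i$, and put

$$w_{ik}=h_T^i+(k\varepsilon/N)\,t^i\in\mathcal H,\qquad k=1,\dots,N .$$

Layer $T$ is regular. Hence two points on one segment make an angle with sine at least $e^{-C\Lambda}\varepsilon/N$. Each $w_{ik}$ makes an angle at most $\varepsilon e^{C\Lambda}$ with $h_T^i$, so points on different segments make an angle with sine at least $e^{-C\Lambda}$. For $L\ge CT$, any two distinct points therefore have $U\ge\varepsilon^3$.

It follows that the law of their images at layer $L$ is within $Ce^{-cL}\varepsilon^{-3p}$ of $\pi_2$. This is at most $1/N$ if we choose $a$ small and then the constant in (3) large.

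Divide the $N$ points of the first segment into groups of size $N_0$. In one group, all pairs of images at layer $L$ have $U\ge u_0$, except with probability $C_*e^{-a_*m/2}+N_0^2/N$. After division by $\sqrt m$, such images have norms at most $B$ and pairwise distances at least $u_0^{1/(2\gamma)}$.

Now use the randomness of $v$. By Sudakov's inequality, the expected maximum of $F$ over the group is at least $2Y$, where $Y=c_*\sqrt m$. By Gaussian concentration, the maximum exceeds $Y$ except with probability $e^{-Y^2/(2B^2)}$.

Let $\Xi_i$ be the fraction of indices $k$ with $F(w_{ik})>Y$. Markov's inequality for the number of failing groups gives

$$\mathbb P\big(\Xi_1<1/(2N_0)\big)\le C_*e^{-c_*m}+2N_0^2/N .$$

For any two distinct points, the probability that $F$ exceeds $Y$ at both is within $1/N$ of one number determined by $\pi_2$. Expanding the square gives $\mathbb E(\Xi_i-\Xi_1)^2\le6/N$. Therefore

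$$\mathbb P(\Xi_i=0\text{ for some }i)\le C_*e^{-c_*m}+(2+24n)N_0^2/N\le C_*e^{-c_*m}+1/(4n).$$

The same bound holds for $-F$. Outside these two events, the intermediate value theorem shows that $F$ takes every value in $[-Y,Y]$ on each segment. So for every $y\in[-Y,Y]^n$ there is $H^\star=(w^1,\dots,w^n)$ with $F(w^i)=y_i$ and $\|H^\star-H_T\|\le\sqrt n\,\varepsilon$.

**3. Moving the samples.** Let $\Psi$ map $\omega=(W_2,\dots,W_T)$ to $H_T$, and let $\omega_0$ be the initial value of $\omega$. On the unit ball around $\omega_0$, layer $l$ has first and second derivatives bounded by $A_l$ and $A_l^2$, where $A_l=C(2+\|W_l\|)$. The chain rule and $\mathcal E$ give

$$\|D^2\Psi\|\le\sqrt n\,T\prod_{l=2}^TA_l^2\le e^{CT}.$$

Also $J_T$ has full row rank, and $\|J_T^\dagger\|\le e^{CT}$.

Let $L\ge CT/a$, and consider the ball of radius $e^{-aL/2}$ around $\omega_0$ in $\omega_0+\operatorname{range}(J_T^\top)$. The map

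$$\omega\mapsto\omega+J_T^\dagger\big(H^\star-\Psi(\omega)\big)$$

is $\tfrac12$-Lipschitz on this ball, and it moves $\omega_0$ by at most half the radius. It therefore has a fixed point, at which $\Psi(\omega)=H^\star$. Leaving the other weights unchanged gives the required $\theta$. □

## 6 THE IMPORTANCE OF INITIALIZATION VARIANCE

The hypothesis $\nu>1$ in Theorem 4.1 cannot be weakened.

**Proposition 6.1 (Polynomial width is necessary for $\nu\le1$).** *Consider Assumptions 1 and 2, with any width and depth. Let $A>0$, and suppose that $\lambda_{\min}(K)\ge n^{-A}$ with probability at least $1/2$. Then, with $C'$ depending only on $A$ and $\nu$,*

$$n\le md+C'm^3\log n\quad\text{if }\nu=1,\qquad\qquad n\le md+C'm^2\log n\quad\text{if }\nu<1 .$$

*Proof.* We may assume $m\le n$. For $g\sim\mathcal N(0,I_m)$, let $\vartheta=\nu\,\mathbb E\|g\|/\sqrt m$. The variance of $\|g\|$ is bounded below by an absolute constant. Hence $\vartheta\le\nu e^{-c'/m}$ for an absolute $c'>0$.

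We have $|\phi(x)|\le|x|$ and $|\phi'|\le1$. So in conditional expectation, each layer multiplies the normalized norm of a representation by at most $\vartheta$. The same holds for the norm of a tangent vector. Thus

$$\mathbb E\frac{\|h_{l-1}^1\|}{\sqrt{m_{l-1}}}\le\vartheta^{l-1},\qquad\mathbb E\Big[\Big|\frac{\partial f(\theta_0;x_1)}{\partial (z_l^1)_k}\Big|\,\Big|\,\mathcal F_l\Big]\le\frac{\vartheta^{L-l}}{\sqrt m}.$$

Summing over neurons and layers, and including the derivative in $v$, gives

$$\tfrac12n^{-A/2}\le\mathbb E\sqrt{K_{11}}\le(L+1)\sqrt m\,\vartheta^{L-1}.$$

This forces $L\le C'm\log n$ if $\nu=1$, and $L\le C'\log n$ if $\nu<1$. Nonsingularity of $K$ requires $n\le md+Lm^2$, which finishes the proof. □

**A sharp transition.** Fix $d$ and allow any depth. The smallest width that gives the NTK condition is $O(1)$ for every $\nu>1$. It is $\widetilde\Omega(n^{1/3})$ at $\nu=1$ and $\widetilde\Omega(n^{1/2})$ for $\nu<1$.

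Banerjee et al. (2023) observed that their eigenvalue bound can deteriorate with depth when their variance parameter $\sigma_0^2$ is small. Their weights have variance

$$\nu^2=\sigma_0^2\big/\,\mathbb E_{z\sim\mathcal N(0,\sigma_0^2)}\phi(z)^2 .$$

Under Assumption 1, this exceeds $1$ for every $\sigma_0>0$. For these activations, Theorem 4.1 therefore applies to every member of their family of variances, and at large depth the minimum eigenvalue grows exponentially.

## 7 CONCLUSIONS

For bounded, odd, sigmoidal activations and supercritical Gaussian initialization, the NTK condition does not require the width to grow with the sample size. Constant width and nearly linear depth suffice on arbitrary normalized data with separation $\Delta\ge e^{-n}$. With high probability for a large constant width, the same networks interpolate bounded labels after an exponentially small change of weights. It remains open whether the logarithmic factors can be removed, and whether gradient descent finds these nearby minima.

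## A PROOFS OF THE LEMMAS

We use Bernstein's inequality, Gaussian concentration and Sudakov's inequality in their standard forms (Vershynin, 2018). We also use two further results.

**Fact A.1 (Harris' theorem; Hairer and Mattingly, 2011).** *Let $P$ be a Markov kernel, and let $V\ge1$ satisfy $PV\le\varrho V+C$ with $\varrho<1$. Fix $j\in\{1,2\}$. Suppose that for every $R$, the laws $P^j(S,\cdot)$ with $V(S)\le R$ all dominate one nonzero measure. Then there are an invariant law $\pi$ and constants $c,C$ such that, for all bounded $g$,*

$$|P^kg(S)-\pi(g)|\le Ce^{-ck}V(S)\|g\|_\infty .$$

The case $j=2$ follows by applying the case $j=1$ to $P^2$.

**Fact A.2 (Rio, 2009).** *For martingale differences $D_k$ and $q\ge2$,*

$$\Big\|\sum_kD_k\Big\|_{L^q}^2\le(q-1)\sum_k\|D_k\|_{L^q}^2 .$$

### A.1 Proof of Lemma 4.2

Write $s=s(h,\tilde h)$ and $r=r(\tilde h)$, and let $s',r'$ be their values after the layer. Let $\rho$ be the cosine of the angle, so $\rho^2=1-s$. Put $q_{\max}=\nu^2B^2$ and $q=q_{\max}r$.

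There are independent $g,g'\sim\mathcal N(0,I_m)$ such that $h'$ is a function of $g$, and

$$\tilde h'=\phi(\tilde z),\qquad\tilde z=\sqrt q\,(\rho g+\sqrt s\,g').$$

With $\tau=\operatorname{dist}(\tilde h',\operatorname{span}h')$, we have

$$U'=\frac{\tau^2}{mB^2}\,(r')^{\gamma-1}. \tag{13}$$

**Typical behavior.** Expand $x\mapsto\phi(\sqrt q\,x)$ in orthonormal Hermite polynomials, with coefficients $\mu_j(q)$. Oddness gives $\mu_0=0$. Define

$$e(q)=\sum_j\mu_j(q)^2,\qquad\omega(q)=1-\mu_1(q)^2/e(q).$$

Both functions are continuous and positive on $(0,q_{\max}]$, because $\phi$ is not linear. Also $e(q)/q\to1$ as $q\to0$. Hence $e(q)/q\ge c_1$ on this interval, for some $c_1\in(0,1]$.

Let $X=\tilde h'-\mathbb E[\tilde h'\mid g]$. Its coordinates are i.i.d. Since $1-\rho^{2j}\ge s(1+\rho^2)$ for $j\ge2$,

$$\mathbb EX_1^2=\sum_{j\ge1}\mu_j(q)^2(1-\rho^{2j})\ \ge\ s\,e(q)\big(1+\rho^2\omega(q)\big)\ \ge\ c_1qs .$$

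Given $g$, the coordinates of $X$ are independent, centered, $\sqrt{qs}$-Lipschitz functions of standard Gaussians. They are therefore sub-Gaussian with variance proxy $qs$.

Let $\Pi$ project onto the span of $h'$ and $\mathbb E[\tilde h'\mid g]$. It depends only on $g$ and has rank at most two. Moreover $\tau^2\ge\|X\|^2-\|\Pi X\|^2$.

Fix $\epsilon\in(0,1/6]$. Use Bernstein's inequality, the sub-Gaussian tail bound and $|\phi(x)|\le|x|$. Except with probability exponentially small in $m$, uniformly in $q$ and $s$,

$$\|X\|^2\ge(1-\epsilon)m\,\mathbb EX_1^2,\qquad\|\Pi X\|^2\le\epsilon m\,\mathbb EX_1^2,\qquad\|\tilde h'\|^2\le(1+\epsilon)m\,e(q).$$

On this event, (13) gives

$$\frac{U'}{U}\ge(1-3\epsilon)\,\Theta,\qquad\Theta:=\big(1+\rho^2\omega(q)\big)\Big(\frac{\nu^2e(q)}{q}\Big)^{\gamma}.$$

Since $\nu>1$, there is $q_1\in(0,q_{\max}]$ with $\nu^2e(q)/q\ge\nu$ for $q\le q_1$. Let $\omega_1>0$ be the minimum of $\omega$ on $[q_1,q_{\max}]$. Choose $\gamma\in(0,1)$ with $(1+\omega_1/2)c_1^\gamma>1$.

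There is then $\kappa>0$ such that $\Theta\ge1+2\kappa$ whenever $q\le q_1$ or $s\le1/2$. Choose $\epsilon$ so that $(1-3\epsilon)(1+2\kappa)\ge1+\kappa$. In the remaining case, $q>q_1$ and $s>1/2$, we have

$$U'\ge c_1^\gamma U/2\ge u_0:=\tfrac14(c_1q_1/q_{\max})^\gamma .$$

This proves (4).

**Lower tail.** Choose a unit vector $w\perp h'$ depending only on $g$, and an index $j$ with $|w_j|\ge m^{-1/2}$. Then $\tau\ge|\langle w,\tilde h'\rangle|$. Let $t\in(0,1)$ and define $A$ by $e^{\beta_\phi A}=t^{-1/2}$.

Condition on everything except $g'_j$. Since $\phi'\ge\sqrt t$ on $[-A,A]$, the event $\{\tau\le t\sqrt{mqs},\ |\tilde z_j|\le A\}$ confines $\tilde z_j$ to an interval of length $2m\sqrt{tqs}$. The conditional variance of $\tilde z_j$ is $qs$, so this event has probability at most $m\sqrt t$. The exponential Markov inequality gives $\mathbb P(\|\tilde z\|_\infty>A)\le C_*m\sqrt t$. Therefore

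$$\mathbb P\big(\tau\le t\sqrt{mqs}\big)\le C_*m\sqrt t .$$

By (13) and $\nu>1$,

$$\frac{U'}{U}\ge\frac{\tau^2}{mqs}\,\min\{1,r/r'\}.$$

Since $\mathbb E[r'/r]\le\nu^2$, it follows that $\mathbb P(U'/U<t^4)\le C_*m\sqrt t$. Integrating gives $\mathbb E(U/U')^{1/16}\le C_*m$.

Now apply Cauchy–Schwarz on the exceptional event in (4):

$$\mathbb E\,(U')^{-p}\le\big((1+\kappa)^{-p}+C_*\sqrt m\,e^{-c_*m}\big)U^{-p}+u_0^{-p}.$$

For $m\ge m_*$, the factor in parentheses is at most $\varrho:=(1+(1+\kappa)^{-p})/2<1$. This proves (5). □

### A.2 Proof of Lemma 4.1

For a tangent vector $t$ at $h$, define

$$U_{\tan}(h,t)=\lim_{\epsilon\to0}\epsilon^{-2}U(h+\epsilon t,h)=\frac{\operatorname{dist}(t,\operatorname{span}h)^2}{mB^2}\,r(h)^{\gamma-1}.$$

Apply (5) to the pair $(h+\epsilon t,h)$, multiply by $\epsilon^{2p}$, and use Fatou's lemma. With $Q$ the Jacobian of the layer at $h$,

$$\mathbb E\,U_{\tan}(h',Qt)^{-p}\le\varrho\,U_{\tan}(h,t)^{-p}.$$

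Take an $\mathcal F_T$-measurable unit vector $t_T\perp h_T^i$, and let $t_L=Q_L^i\cdots Q_{T+1}^it_T$. Define $a>0$ by $\varrho^{1/2}=e^{-4ap}$. Since $U_{\tan}(h_T^i,t_T)\ge1/(mB^2)$ and $L\ge2T$,

$$\mathbb E\,U_{\tan}(h_L^i,t_L)^{-p}\le Ce^{-4apL}.$$

Each of the following therefore fails with probability at most $Ce^{-cL}$:

$$U_{\tan}(h_L^i,t_L)\ge e^{3aL},\qquad r(h_L^i)\ge e^{-aL},\qquad\langle v,t_L\rangle^2/m\ge e^{-aL}\|t_L\|^2 .$$

The first uses Markov's inequality, the second uses (7), and the third uses the Gaussian law of $v$. Since $\|t_L\|^2\ge U_{\tan}(h_L^i,t_L)\,r(h_L^i)$, the three together give

$$\|b^i\|^2\ge\langle b^i,t_T\rangle^2=\langle v,t_L\rangle^2/m\ge e^{aL}.\qquad\square$$

### A.3 Proof of Lemma 4.3

Represent a state by $(h,\eta)$ with $\|\eta\|=1$, and let $P$ be the transition kernel. One step is

$$z=Wh/\sqrt m,\qquad\zeta=\sqrt m\,W^{-\top}\eta,\qquad h'=\phi(z),\qquad\eta'=\operatorname{diag}(\phi'(z))^{-1}\zeta .$$

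The drift condition of Fact A.1 is (6). We verify the domination condition for $P^2$.

**First step.** As $W$ ranges over invertible matrices, $(z,\zeta)$ ranges over all pairs of nonzero vectors with $\langle z,\zeta\rangle=\langle h,\eta\rangle$. With $\psi=\phi/\phi'$, we have $\langle h',\eta'\rangle=\sum_k\zeta_k\psi(z_k)$. This is nonzero for some $W$:

- If $\langle h,\eta\rangle\ne0$, take $z=(1,0,\dots,0)$ and $\zeta=\langle h,\eta\rangle z$.
- If $\langle h,\eta\rangle=0$, take $z=(1,x,0,\dots,0)$ and $\zeta=(x,-1,0,\dots,0)$. The sum equals $x\psi(1)-\psi(x)$. If it vanished for all $x>0$, then $\phi(x)=\phi(1)x^{1/\psi(1)}$ would be unbounded.

The Gaussian law has full support. So for each state there is $\epsilon>0$ with

$$\mathbb P\big(|\langle h',\eta'\rangle|>\epsilon\|\eta'\|\big)>\epsilon .$$

By Fatou's lemma, this probability is lower semicontinuous in the state. The set $\{V\le R\}$ is compact, so one $\epsilon$ works on all of it.

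**Second step.** Start from a state with $|\langle h,\eta\rangle|\ge\epsilon$. The restriction $W_\perp$ of $W$ to $\eta^\perp$ is independent of $W\eta$. The line spanned by $\zeta$ is the orthogonal complement of the range of $W_\perp$. By rotation invariance, this line is uniform conditionally on the event $\|W_\perp\|\le1$, which has a fixed positive probability.

Given such a $W_\perp$, the vector $z$ is Gaussian. Its mean has norm at most $B$, and its covariance is $\nu^2\langle h,\eta\rangle^2I/m$. Its density is thus bounded below on the unit ball. The next state is a fixed function of $z$ and of the line spanned by $\zeta$. This proves the domination condition.

**The martingale.** Let $g(S)=\mathbb E\log\|\eta'\|$, which is bounded by (2). With $\pi$ from Fact A.1, put

$$\chi=\pi(g),\qquad u=\sum_{k\ge0}(P^kg-\chi).$$

The $k$-th term is at most $C\min\{1,e^{-ck}V\}$ in absolute value. Hence $|u|\le C(1+\log V)$. Moreover $u-Pu=g-\chi$, which says that the increments of $M^i$ have conditional mean zero.

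**Fluctuations.** Take two states $(h,\eta)$ and $(\tilde h,\tilde\eta)$ with $V_2(h,\tilde h)\le R$, driven by the same $W$. The difference of their martingale increments is at least

$$\Upsilon=\log\|\eta'\|-\log\|\tilde\eta'\|-\bar u(h)-\bar u(\tilde h)-\bar u(h')-\bar u(\tilde h').$$

This function is jointly continuous in the two states and in invertible $W$. We show that $\Upsilon>1$ for some $W$.

Choose a hyperplane containing $\tilde h$ but not $h$, with basis $w_2,\dots,w_m$. Choose $w_1$ outside it with $\langle w_1,\eta\rangle\ne0$. For $t\ge1$, set

$$W(t)=\operatorname{diag}(t,1,\dots,1)\,[w_1\ \cdots\ w_m]^{-1}.$$

Then $\tilde h'$ does not depend on $t$, and $\|\tilde\eta'\|$ stays bounded. The first coordinate of $z$ is $at$ for some $a\ne0$. So $\|h'\|$ stays bounded below, and

$$\|\eta'\|\ge\frac{|\langle w_1,\eta\rangle|}{t\,\phi'(at)} .$$

Since $\phi'$ is integrable, $\liminf_{t\to\infty}t\phi'(at)=0$. Hence $\Upsilon$ is unbounded above along $W(t)$.

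It follows that $\mathbb P(\Upsilon>1)$ is positive for every such pair of states. It is also lower semicontinuous on the compact set $\{V_2\le R\}$. It therefore has a positive minimum $c_R$, which bounds the required second moment from below. □

### A.4 Proof of Lemma 4.4

Condition on $\mathcal F_l$. Discard the samples with $\eta_l^i=0$, since their covectors remain zero.

Choose an even integer $b$ with $\Lambda\le b\le C\Lambda$ and $\varrho^{b/2}e^{4\Lambda}\le1$. For $k\ge0$, write $l(k)=l+kb$ and

$$D_k^i=M_{l(k+1)}^i-M_{l(k)}^i .$$

By (5), conditionally on a regular layer, every pair has $\mathbb EV_2\le C_0$ at all layers at least $b/2$ steps later, where $C_0$ is a constant. In particular, each $l(k)$ is regular with probability at least $1-C_0n^2e^{-4\Lambda}\ge4/5$.

**Size of the increments.** By (2) and Lemma 4.3,

$$|D_k^i|\le\sum_{l'=l(k)+1}^{l(k+1)}\Gamma_{l'}+|\chi|b+\bar u(h_{l(k)}^i)+\bar u(h_{l(k+1)}^i).$$

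By (6), $\mathbb EV\le e^{4\Lambda}+C$ at every layer from a regular one onward. Hölder's inequality then gives

$$\mathbb E\exp(c|D_k^i|)\le e^{C\Lambda}. \tag{14}$$

This holds given $\mathcal F_l$. It also holds given $\mathcal F_{l(k)}$ when $l(k)$ is regular.

Suppose $l(k)$ is regular and $i\ne j$. Before each of the last $b/2$ steps leading to $l(k+1)$, the pair has $V_2\le2C_0$ with conditional probability at least $1/2$. Lemma 4.3 and the orthogonality of martingale increments give

$$\mathbb E\big[(D_k^i-D_k^j)^2\mid\mathcal F_{l(k)}\big]\ge c\Lambda .$$

Let $\beta=1/(C_1\Lambda)$, with $C_1$ a large constant. By (14), the event $|D_k^i-D_k^j|>1/\beta$ contributes at most $c\Lambda/2$ to this second moment. Hence

$$\mathbb E\big[\min\{\beta^2(D_k^i-D_k^j)^2,1\}\mid\mathcal F_{l(k)}\big]\ge c\beta^2\Lambda. \tag{15}$$

**The log-partition function.** Define

$$\Phi_k=\log\sum_i\exp(\beta M_{l(k)}^i),\qquad\pi_k^i=\exp(\beta M_{l(k)}^i-\Phi_k),\qquad I_k=\sum_i(\pi_k^i)^2 .$$

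For any probability vector $\pi$ and real numbers $a_i$ with mean $\bar a=\sum_i\pi^ia_i$,

$$\log\sum_i\pi^ie^{a_i}\ \ge\ \bar a+\frac14\sum_i\pi^i\min\{(a_i-\bar a)^2,1\}\ \ge\ \bar a+\frac1{16}\sum_{i,j}\pi^i\pi^j\min\{(a_i-a_j)^2,1\}.$$

The first inequality uses $e^x\ge1+x+\frac13\min\{x^2,1\}$, and $\log(1+y/3)\ge y/4$ on $[0,1]$. The second uses $\min\{(x-y)^2,1\}\le2\min\{x^2,1\}+2\min\{y^2,1\}$.

Apply this with $\pi=\pi_k$ and $a_i=\beta D_k^i$. The left side is $\Phi_{k+1}-\Phi_k$, and $\bar a$ has conditional mean zero. By (15),

$$\mathbb E[\Phi_{k+1}-\Phi_k]\ge c\beta^2\Lambda\ \mathbb E\big[(1-I_k)\,\mathbf 1\{l(k)\text{ regular}\}\big]. \tag{16}$$

On the other hand, $\Phi_N-\Phi_0\le\beta\max_i\sum_{k<N}D_k^i$. By (14), $\|D_k^i\|_{L^\Lambda}\le C\Lambda$. Fact A.2 with $q=\Lambda$, together with $n^{1/\Lambda}\le e$, gives

$$\mathbb E[\Phi_N-\Phi_0]\le C\beta\Lambda^{3/2}\sqrt N. \tag{17}$$

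Summing (16) and comparing with (17),

$$\frac1N\sum_{k<N}\mathbb E\big[(1-I_k)\,\mathbf 1\{l(k)\text{ regular}\}\big]\le\frac{CC_1\Lambda^{3/2}}{\sqrt N}.$$

Take $N=\lceil C_2\Lambda^3\rceil$, with $C_2$ so large that the right side is at most $1/20$. Set $\ell=Nb$.

By Markov's inequality, there is $k<N$ such that the event $\{l(k)\text{ regular},\ I_k<3/4\}$ has probability at most $1/5$. So with probability at least $3/5$, the layer $l'=l(k)$ is regular and $I_k\ge3/4$.

**One sample dominates.** On this event, some $i$ has $\pi_k^i\ge3/4$. For every $j\ne i$,

$$M_{l'}^j\le M_{l'}^i-(\log3)/\beta\le M_{l'}^i-C_1\Lambda .$$

At a regular layer, $|u(S_{l'}^j)|\le C\Lambda$ and $e^{-C\Lambda}\le\|h_{l'}^j\|\le B\sqrt m$ for all $j$, with $C$ independent of $C_1$. For $C_1$ large, every $j\ne i$ therefore satisfies

$$\|\eta_{l'}^j\|\le\|\eta_{l'}^i\|,\qquad\|\eta_{l'}^j\|\,\|h_{l'}^j\|\le\frac1{2n}\|\eta_{l'}^i\|\,\|h_{l'}^i\| .$$

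The triangle inequality now gives

$$\Big\|\sum_j\eta_{l'}^j(h_{l'}^j)^\top\Big\|_F\ge\frac12\|\eta_{l'}^i\|\,\|h_{l'}^i\|\ge e^{-C\Lambda}\|\eta_{l'}\|,$$

which is (9). □
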